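# SHARP BOUNDS BETWEEN GLOBAL AND IN-CLASS KENDALL'S RANK CORRELATIONS FOR IMBALANCED MULTI-CLASS CLASSIFICATION

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kendall's rank correlation is used to screen interactions between predictors that may have no main effects. The Kendall Interaction Filter (KIF) compares in-class correlations with the global one, whereas the Class-to-Class KIF (CCKIF) discards the global correlation. We ask how far the discarded quantity can be from the average in-class correlation. For class probabilities $\pi_1,\ldots,\pi_K$ and no main effects, the largest gap is exactly $(1-\sum_k\pi_k^3)/3$, and we find all distributions that attain it. Consequently, the partial and the average conditional Kendall's tau differ by at most $1/3$. We also bound the global correlation for a given in-class average. Part of the resulting boundary is an explicit parabola. For the remainder, we give two-sided bounds and an exact third-order expansion at perfect concordance, whose coefficient comes from Nash's inequality. For two classes, we determine the joint range of the KIF and CCKIF scores.

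*Key Words and Phrases:* Kendall's rank correlation, Interaction, Simpson's paradox, Partial copula, Imbalanced data.

## 1. Introduction

Two predictors can determine a class label even though each of them is independent of it. Screening methods that examine one predictor at a time, such as the mean-variance method of Cui et al. (2015), cannot find such pairs. Anzarmou et al. (2023) proposed the KIF for this situation. It compares Kendall's rank correlation in each class with that in the whole population. Tanaka and Matsui (2024) proposed CCKIF for imbalanced data, which compares the classes directly and does not use the global correlation.

This raises the question of how much is discarded. Without main effects, the global Pearson and Spearman correlations are the weighted averages of their in-class values. Kendall's correlation also counts pairs of observations from different classes, and it has no such formula.

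Plante (2017) and Zuyderhoff et al. (2024) studied the confounding of rank correlations by a covariate. Gijbels et al. (2015) studied the partial Kendall's tau, which removes the effect of the covariate on both margins, and the average conditional Kendall's tau. Without main effects, these are the two quantities in our question. Spanhel and Kurz (2016) showed that they can differ, using an example with gap $1/5400$. Maislinger and Trutschnig (2024) proved that Kendall's tau is convex on lower semilinear copulas, which fixes the sign of the gap in that family. Justus and Vieira (2026) bounded the partial tau by the distance of the conditional copulas from independence. We know of no earlier sharp bound on the gap.

General bounds follow by comparing Kendall's tau with a coefficient that is linear in the copula. Write $\tau$ for the global correlation and $\bar\tau$ for the average in-class correlation. The inequality of Daniels (1950) gives $|\tau-\bar\tau|\le 2/3$. Using the exact tau–rho region of Schreyer et al. (2017) in the same way gives the same constant. The inequalities of Diaconis and Graham (1977) give $2\bar\tau-1\le\tau\le(1+\bar\tau)/2$.

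In this study, we determine the largest gap for every vector of class probabilities. We also replace the last two bounds by $\tau\ge(3\bar\tau-1)(1+\bar\tau)/4$, which is valid and optimal for $\bar\tau\ge1/3$, and $\tau\le(1+2\bar\tau)/3$, whose error we determine asymptotically.

Section 2 fixes the notation, and Section 3 states the results. Section 4 evaluates them in examples, and Section 5 discusses what remains open. All proofs are in the Appendix.

## 2. KIF and CCKIF methods

Let $Y\in\{1,\ldots,K\}$, $K\ge2$, be a class label with $\pi_k=\mathbb P(Y=k)>0$. The symbol $\pi$ without a subscript denotes the circle constant. Fix two predictors $X_j,X_l$, let tildes denote an independent copy, and define

$$q_{k,m}=\mathbb E\left[\operatorname{sgn}(X_j-\tilde X_j)\operatorname{sgn}(X_l-\tilde X_l)\mid Y=k,\tilde Y=m\right].$$

The in-class, global, and average in-class correlations are

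$$\tau_k=q_{k,k},\qquad \tau=\sum_{k,m}\pi_k\pi_mq_{k,m},\qquad \bar\tau=\sum_k\pi_k\tau_k .$$

They satisfy

$$\bar\tau-\tau=\sum_{k<m}\pi_k\pi_m(\tau_k+\tau_m-2q_{k,m}).\tag{1}$$

The KIF and CCKIF scores are, respectively,

$$w^*=\sum_k\pi_k|\tau_k-\tau|,\qquad w=\frac1{K^2}\sum_{k,m}\pi_{k,m}|\tau_k-\tau_m|,$$

where $\pi_{k,m}$ is a mean of $\pi_k$ and $\pi_m$. Since $\pi_{k,m}\ge\min(\pi_k,\pi_m)$, the triangle inequality gives

$$|\tau-\bar\tau|\le w^*\le|\tau-\bar\tau|+K^2\Big(\max_k\pi_k\Big)w .$$

Thus, the gap $|\tau-\bar\tau|$ is what remains of the KIF score when the CCKIF score vanishes.

We use the following conditions. The last two express the absence of main effects.

(C1) $X_j$ and $X_l$ have continuous distribution functions in each class.

(C2) $X_j$ is independent of $Y$.

(C3) $X_l$ is independent of $Y$.

Let $C_k$ be the copula of $(X_j,X_l)$ in class $k$. Under (C1)–(C3), the global copula is $\bar C=\sum_k\pi_kC_k$. We write $\tau[C]$ for Kendall's tau of a copula $C$. The *cyclic shift* $S_a$ is the copula of $(U,\,U+a \bmod 1)$ for uniform $U$. It has $\tau[S_a]=(1-2a)^2$ for $0\le a\le1$.

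## 3. Main results

### 3.1. Largest gap

Define

$$\kappa=\frac13\Big(1-\sum_k\pi_k^3\Big),\qquad r_k=\pi_1+\cdots+\pi_{k-1}+\frac{\pi_k}2 .$$

**Theorem 1 (Largest gap)** *The following bounds hold. Each is attained, with either sign of $\tau-\bar\tau$, for all class probabilities.*

*i. Under (C1), $|\tau-\bar\tau|\le2(1-\sum_k\pi_k^2)$.*

*ii. Under (C1) and (C2), $|\tau-\bar\tau|\le1-\sum_k\pi_k^2$.*

*iii. Under (C1)–(C3), $|\tau-\bar\tau|\le\kappa$. Moreover, $\bar\tau-\tau=\kappa$ if and only if, after relabeling the classes, there is a $\theta$ such that $C_k=S_{r_k+\theta}$ for all $k$.*

Parts (i) and (ii) are elementary and are included for comparison. Replacing $X_l$ by $-X_l$ gives the extremal distributions of the opposite sign. Cyclic shifts are also the classical extremal case of Daniels' inequality.

The choice $\theta=0$ gives $\bar\tau=\kappa$ and $\tau=0$. Hence $\kappa$ is the exact threshold above which an average in-class association can be neither erased nor reversed by pooling.

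The theorem extends to weak main effects and to general covariates. Let $F_j$ and $F_{j,k}$ be the global and in-class distribution functions of $X_j$. The index of Cui et al. (2015) is $\mathrm{MV}_j=\sum_k\pi_k\int(F_{j,k}-F_j)^2dF_j$.

**Corollary 1** *i. Under (C1) alone,*
$$|\tau-\bar\tau|\le\kappa+\sqrt{12\,\mathrm{MV}_j}+\sqrt{12\,\mathrm{MV}_l}.$$
*ii. For the conditional copula $C_Y$ given an arbitrary covariate $Y$, the partial tau $\tau[\mathbb EC_Y]$ and the average conditional tau $\mathbb E\,\tau[C_Y]$ differ by at most $1/3$. This constant is attained.*

### 3.2. Range of the global correlation

Let $\Omega$ be the closure of the set of pairs $(\bar\tau,\tau)$ that occur under (C1)–(C3), over all $K$ and all class probabilities. It also contains the pairs $(\mathbb E\,\tau[C_Y],\tau[\mathbb EC_Y])$ of Corollary 1. Let $\psi_-(t)$ and $\psi_+(t)$ be the smallest and largest $\tau$ with $(t,\tau)\in\Omega$. Reflection gives $\psi_+(t)=-\psi_-(-t)$, so the next theorem covers both functions on all of $[-1,1]$.

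**Theorem 2 (Range of the global correlation)**

*i. For $1/3\le t\le1$,*
$$\psi_-(t)=\frac{(3t-1)(1+t)}4 .$$

*ii. For $-1/3\le t\le1$,*
$$\frac{(1-t)^3}{48}\le\frac{1+2t}3-\psi_+(t)\le\frac{(1-t)^3}{20}.$$
*The first inequality in (ii) holds for all $t\in[-1,1]$.*

Part (ii) says that, without main effects, pooling can reduce the probability of a discordant pair by at most one third, and that this fraction is optimal. The cubic term has an exact limiting coefficient.

**Theorem 3 (Expansion at perfect concordance)** *As $t\uparrow1$,*
$$\psi_+(t)=\frac{1+2t}3-\left(\frac{4\pi^2}{1215}+o(1)\right)(1-t)^3 .$$

The proof shows that nearly extremal in-class copulas must locally reverse consecutive intervals of equal length. That length varies slowly with position. Optimizing its profile leads to the constant $16\pi^2/27$ of the sharp one-dimensional Nash inequality (Sz.-Nagy, 1941; Carlen and Loss, 1993).

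### 3.3. KIF and CCKIF scores for two classes

For $K=2$, put $D=|\tau_1-\tau_2|=2w/\pi_{1,2}$, $R=\min(1,2-D)$, and $\eta=|\pi_1-\pi_2|$.

**Theorem 4 (Joint range of the scores)** *Suppose that $K=2$ and (C1)–(C3) hold. For each $D\in[0,2]$, the possible KIF scores are exactly those satisfying*
$$\max\left\{\frac{2D}{1+\eta},\,2D-\eta R\right\}\le\frac{w^*}{\pi_1\pi_2}\le\max\{1,\,2D+\eta R\}.$$

The largest KIF score of a pair with CCKIF score zero is therefore $\pi_1\pi_2$. For balanced classes, the range is $2w\le w^*\le\max(2w,1/4)$. In that case the two scores rank identically all pairs without main effects whose KIF score exceeds $1/4$.

## 4. Numerical Results

All values in this section come from closed formulas. Table 1 evaluates Theorem 1 for the class probabilities in the first simulation of Tanaka and Matsui (2024).

Table 1: Largest possible value of $|\tau-\bar\tau|$

| Class probabilities | (C1) | (C1), (C2) | (C1)–(C3) |
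|---|---|---|---|
| 0.6, 0.3, 0.1 | 1.08 | 0.54 | 0.252 |
| 0.5, 0.3, 0.2 | 1.24 | 0.62 | 0.280 |
| 0.4, 0.3, 0.3 | 1.32 | 0.66 | 0.294 |

In the first row, the shifts $0.3$, $0.75$, and $0.95$ give in-class correlations $0.16$, $0.25$, and $0.81$, and global correlation zero. For the Gaussian distributions of that simulation, (1) gives a gap of at most
$$\frac14\cdot\frac2\pi(\arcsin0.8+\arcsin0.2-2\arcsin0.5)\approx0.013 .$$
That design is thus far from the worst case. By contrast, two balanced classes with copulas $S_{1/4}$ and $S_{3/4}$ have $w=0$ and $w^*=1/4$, although the pair of predictors determines the label.

Table 2 compares Theorem 2 with the classical bounds in Section 1.

Table 2: Range of $\tau$ for a given $\bar\tau$

| $\bar\tau$ | Classical bounds | $\psi_-$ | Interval containing $\psi_+$ |
|---|---|---|---|
| 1/3 | [−1/3, 2/3] | 0 | [0.5407, 0.5494] |
| 0.5 | [0, 0.75] | 0.1875 | [0.6604, 0.6641] |
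| 0.8 | [0.6, 0.9] | 0.63 | [0.8662, 0.8665] |

## 5. Discussion

Without main effects, the in-class Kendall correlations determine the global one up to $(1-\sum_k\pi_k^3)/3$. This bound tends to zero as one class becomes dominant. It therefore limits what CCKIF discards in the imbalanced setting for which it was designed. Our results concern population scores and do not address estimation error.

Two problems remain open. We have not determined $\psi_+(t)$ exactly for $-1/3<t<1$, although we conjecture that the construction in Lemma 3 is optimal there. For $K\ge3$, we have also not determined the largest KIF score compatible with $w=0$. It is at most $\kappa$, but the extremal shifts of Theorem 1 then have unequal in-class correlations.

## Appendix: Proofs

We use three known facts. First, the concordance function
$$Q(C,C')=4\int C\,dC'-1=1-4\iint\partial_1C\,\partial_2C'\,du\,dv\tag{2}$$
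is symmetric, and $\tau[C]=Q(C,C)$. Under (C1)–(C3), $q_{k,m}=Q(C_k,C_m)$ (Nelsen, 2006, Section 5.1). Second and third, if $(U,V)$ has distribution function $C$, then
$$2\,\mathbb E|U-V|\le1-\tau[C]\le4\,\mathbb E|U-V|,\tag{3}$$
$$(1-\tau[C])^2\le12\,\mathbb E(U-V)^2.\tag{4}$$
Inequality (3) is the copula form of the Diaconis–Graham inequalities (Kokol Bukovšek and Stopar, 2023, Theorem 4). Inequality (4) is due to Durbin and Stuart (1951).

Write $A_k=\partial_1C_k$ and $B_k=\partial_2C_k$. Then $A_k(u,\cdot)$ and $B_k(\cdot,v)$ are conditional distribution functions. Let a bar denote the average with weights $\pi_k$. Under (C1)–(C3), formula (2) gives
$$\tau-\bar\tau=4\sum_k\pi_k\iint(A_k-\bar A)(B_k-\bar B).\tag{5}$$

Lemma 1 is needed for Theorem 1. We put $\operatorname{var}(g)=\int_0^1g^2-(\int_0^1g)^2$, which is the centering used by Watson (1961) for distributions on a circle.

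**LEMMA 1.** *For distribution functions $G_1,\ldots,G_K$ on $(0,1)$,*
$$\sum_k\pi_k\operatorname{var}(G_k-\bar G)\le\kappa/4 .$$
*Equality holds if and only if each $G_k$ is a point mass at some $y_k$ and, after relabeling, $y_k-r_k$ does not depend on $k$.*

### Proof of Lemma 1

The left side equals $\sum_{k<m}\pi_k\pi_m\operatorname{var}(G_k-G_m)$. Take independent $V_k\sim G_k$ and put $I_k(v)=\mathbb 1\{V_k\le v\}$. For $k\ne m$,
$$\mathbb E\operatorname{var}(I_k-I_m)=\operatorname{var}(G_k-G_m)+\mathbb E\operatorname{var}(I_k-G_k)+\mathbb E\operatorname{var}(I_m-G_m).$$
The last two terms vanish only for point masses. It therefore suffices to treat point masses, which we label so that $y_1\le\cdots\le y_K$. The left side is then
$$\begin{aligned}\sum_{k<m}\pi_k\pi_m\{(y_m-y_k)-(y_m-y_k)^2\}&=\sum_k\pi_ky_k(2r_k-1)-\operatorname{Var}(y_Y)\\&=\operatorname{Var}(r_Y)-\operatorname{Var}(y_Y-r_Y),\end{aligned}$$
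because $\mathbb Er_Y=1/2$. The $r_k$ are the midpoints of a partition of $(0,1)$ into intervals of lengths $\pi_k$. Hence $\operatorname{Var}(r_Y)=(1-\sum_k\pi_k^3)/12=\kappa/4$. □

### Proof of Theorem 1

First, we prove (i) and (ii). We have $\sum_{k<m}\pi_k\pi_m=(1-\sum_k\pi_k^2)/2$, and each bracket in (1) has absolute value at most 4. This gives (i).

Under (C2), choose $(X,Z,W)$ such that $(X,Z)$ and $(X,W)$ have the distributions of classes $k$ and $m$. The bracket in (1) equals
$$\mathbb E\big[\operatorname{sgn}(X-\tilde X)\{g(Z)-g(W)\}\big],\qquad g(t)=\operatorname{sgn}(t-\tilde Z)-\operatorname{sgn}(t-\tilde W).$$
The range of $g$ lies in $[0,2]$ or in $[-2,0]$, which gives (ii). For uniform $U$ independent of $Y$, the pairs $(U+Y,U-Y)$ and $(U,U+Y)$ attain (i) and (ii), respectively.

Next, we prove (iii). Let $a_k$ be $A_k-\bar A$ minus its integral over $v$. Let $b_k$ be $B_k-\bar B$ minus its integral over $u$. Uniform margins give
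$$\int(A_k-\bar A)\,du=0,\qquad\int(B_k-\bar B)\,dv=0 .$$
Thus $a_k$ and $b_k$ have mean zero in each variable, and the centering does not change the integrals in (5). Applying Lemma 1 for each $u$, and then for each $v$, gives
$$\sum_k\pi_k\iint a_k^2\le\kappa/4,\qquad\sum_k\pi_k\iint b_k^2\le\kappa/4 .\tag{6}$$
Therefore
$$|\tau-\bar\tau|=4\Big|\sum_k\pi_k\iint a_kb_k\Big|\le2\sum_k\pi_k\iint(a_k^2+b_k^2)\le\kappa .$$
Moreover, $\bar\tau-\tau=\kappa$ if and only if both bounds in (6) are equalities and $a_k=-b_k$ for all $k$.

Suppose that $C_k=S_{\theta_k}$ with $\theta_k=r_k+\theta$. The expression $|y-y'|(1-|y-y'|)$ depends only on $\pm(y-y')$ modulo 1, so equality holds in (6). With braces denoting fractional parts, almost everywhere
$$A_k=v-\{u+\theta_k\}+1-\{v-u-\theta_k\},\qquad B_k=u-\{v-\theta_k\}+\{v-u-\theta_k\}.$$
Hence $a_k+b_k$ is a function of $u$ plus a function of $v$. It has mean zero in each variable, so it vanishes. This proves attainment.

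Conversely, suppose that $\bar\tau-\tau=\kappa$, and let $\mu_k$ be the measure of $C_k$. By Lemma 1, the $\mu_k$ are carried by graphs of functions of $u$, and these functions differ almost everywhere. Let $e(u,v)=\exp\{2\pi i(n_1u+n_2v)\}$ for integers $n_1,n_2$, and put $J=\iint e\,(a_k-a_m)$. Integrating by parts in each variable and using $b_k=-a_k$, we obtain
$$\int e\,d(\mu_k-\mu_m)=-2\pi in_2J=2\pi in_1J .$$
This vanishes unless $n_1+n_2=0$. Thus $\mu_k-\mu_m$ is invariant under all maps $(u,v)\mapsto(u+t,v+t)$ modulo 1. For $k\ne m$, so is its positive part $\mu_k$.

Under $\mu_k$, the variable $V-U \bmod 1$ is therefore independent of $U$. It is also a function of $U$, so it is a constant $\theta_k$. The equality case of Lemma 1 gives $\theta_k=r_k+\theta$ modulo 1 after relabeling. □

### Proof of Corollary 1

Put $U_j=F_{j,Y}(X_j)$ and $U_l=F_{l,Y}(X_l)$. This pair satisfies (C1)–(C3) and has the same in-class correlations as $(X_j,X_l)$. Since $|s-s'|=1-ss'$ for signs $s,s'$, the global correlations satisfy
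$$|\tau(X_j,X_l)-\tau(U_j,U_l)|\le\{1-\tau(X_j,U_j)\}+\{1-\tau(X_l,U_l)\}.$$
Continuity gives $\int(F_{j,k}-F_j)^2d(F_{j,k}-F_j)=0$, and hence $\mathbb E(F_j(X_j)-U_j)^2=\mathrm{MV}_j$. Part (i) now follows from (4) and Theorem 1.

The set of copulas is compact in the uniform norm, and (2) gives $|\tau[C]-\tau[C']|\le8\|C-C'\|_\infty$. We can thus approximate $C_Y$ uniformly by random copulas with finitely many values, which proves the bound in (ii). Equality holds for uniform $Y$ and $C_Y=S_Y$. □

Lemmas 2 and 3 are needed for Theorems 2 and 3.

**LEMMA 2.** *Fix $v\in\mathbb R$. Let $A:\mathbb R\to[0,1]$ be a random function such that $A(u)-\mathbb 1\{u<v\}$ has finite expected $L^1$ norm and almost surely has integral zero. Let $U$ be a random variable, possibly dependent on $A$. Put $\bar A=\mathbb EA$ and $\bar B(u)=\mathbb P(U\le u)$.*

*(i) We have*
$$2\left|\mathbb E\int_U^\infty(A-\bar A)\,du\right|\le\int\bar A(1-\bar A)\,du .$$

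*(ii) Suppose that equality holds with the absolute value removed, and that $\bar A+\bar B=1$ almost everywhere. Then almost surely there are $a\le U\le b$ such that*
$$A=\mathbb 1_{(-\infty,a)}+\mathbb 1_{(U,b)}\ \text{a.e.},\qquad a+b=U+v,\qquad 2\bar B(a-)\le\bar B(U-).$$

### Proof of Lemma 2

Let $(A',U')$ be an independent copy of $(A,U)$. By symmetry,
$$2\,\mathbb E\int_U^\infty(A-\bar A)=\mathbb E\int_U^{U'}(A-A').$$
Since $\int(A-A')=0$,
$$\left|\int_U^{U'}(A-A')\right|\le\frac12\int|A-A'|\le\frac12\int\{A(1-A')+A'(1-A)\}.$$
Taking expectations proves (i).

In case (ii), equality in the second step forces $A\in\{0,1\}$ almost everywhere, almost surely. Equality in the first step shows that, when $U\le U'$, we have $A\ge A'$ on $(U,U')$ and $A\le A'$ elsewhere. Condition on $(A,U)$. The following statements hold for almost every $u<U$.

- If $A(u)=1$, then $A'(u)=1$ whenever $U'<u$ or $U'\ge U$. Since $\bar A=1-\bar B$, this gives $2\bar B(u)\le\bar B(U-)$.
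- If $A(u)=0$, then $A'(u)=0$ whenever $u<U'\le U$. This gives $2\bar B(u)\ge\bar B(U)$.

Suppose that two such points $u_1<u_2<U$ have $A(u_1)=0$ and $A(u_2)=1$. Then $\bar B$ is continuous at $U$, and $\bar B(U)/2$ is one of the countably many values that $\bar B$ takes on an interval of constancy. This event has probability zero. Hence $A$ is essentially nonincreasing on $(-\infty,U)$.

Applying the same argument to $(1-A(-\,\cdot),-U)$ treats $(U,\infty)$. The form of $A$ follows, and the zero integral gives $a+b=U+v$. Letting $u\uparrow a$ in the first statement above gives the last inequality. □

**LEMMA 3.** *Let $T,T'$ be independent copies of a bounded random variable, and put $P=(1-|T-T'|)_+$. Then $(1-2\,\mathbb EP,\ 1-2\,\mathbb EP^2)\in\Omega$.*

### Proof of Lemma 3

Let $t(u)$ be the quantile function of $T$, and take $K$ equally likely classes. For class $k$, partition $(0,1)$ into the intervals on which $\lfloor t(u)+k/K\rfloor$ is constant. Define $C_k$ by reversing each interval, so that $v=\alpha+\beta-u$ on $(\alpha,\beta)$.

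Any two of these intervals, from any classes, are preimages of unit intervals under a monotone map. We can therefore name them $(\alpha,\beta)$ and $(\alpha',\beta')$ with $\alpha\le\alpha'$ and $\beta\le\beta'$. Points on the two reversed segments satisfy $u+v\le u'+v'$, so they are discordant exactly when $u>u'$ or $v>v'$. These events are disjoint and have total measure $(\beta-\alpha')_+^2$, the squared length of the intersection.

It follows that $(1-q_{k,m})/2$ is the probability that two independent uniform points share an interval in both partitions $k$ and $m$. Let $P_K(u,u')$ be the fraction of classes in which $u$ and $u'$ share an interval. Then $\bar\tau=1-2\,\mathbb EP_K$ and $\tau=1-2\,\mathbb EP_K^2$. Finally, $P_K(u,u')\to(1-|t(u)-t(u')|)_+$ as $K\to\infty$. □

### Proof of Theorem 2

Regard $C=C_Y$ as a random copula with measure $\mu$, and put $H(u,v)=\min(u,v)-C(u,v)$. Extend these objects to $\mathbb R^2$ by setting $H=0$ outside the unit square. Then $\mu$ has Lebesgue margins. The function $H$ is nonnegative and 1-Lipschitz in each variable. On horizontal and vertical lines, it decreases to zero away from the diagonal.

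With $(U,V)$ drawn from the global copula, put
$$d=\frac{1-\tau}2,\qquad\bar d=\frac{1-\bar\tau}2,\qquad\delta=\mathbb E|U-V|=2\int\bar H(v,v)\,dv .$$
Averaging (3) over the classes gives $\delta\le\bar d\le2\delta$.

Given $C$, let $U_v$ have distribution function $\partial_2C(\cdot,v)$. By Lemma 2 (i),
$$s_1(v):=\int\bar A(1-\bar A)\,du-2\,\mathbb E(H-\bar H)(U_v,v)\ge0 .\tag{7}$$
Define $s_2(u)\ge0$ by exchanging the coordinates. Put $\Gamma_1=\iint\bar A(1-\bar A)$ and $\Gamma_2=\iint\bar B(1-\bar B)$. Formula (5) reads $\tau-\bar\tau=4\int\mathbb E(H-\bar H)(U_v,v)\,dv$. Hence $\int s_i=\Gamma_i-(\bar d-d)$, and Lemma 2 (i) also gives $|\tau-\bar\tau|\le2\Gamma_1$.

First, we prove (i). On the unit square,
$$1-6\Gamma_1=6\iint(\bar A-v)^2,\qquad1-3\delta=6\iint(\bar A-v)(\mathbb 1\{u\le v\}-v).$$
The Cauchy–Schwarz inequality gives $(1-3\delta)^2\le1-6\Gamma_1$. This is the inequality between Spearman's footrule and Chatterjee's coefficient in Rockel (2025, Theorem 2.1). If $\bar\tau\ge1/3$, then $1-3\delta\ge(3\bar\tau-1)/2\ge0$. Therefore
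$$\tau\ge\bar\tau-2\Gamma_1\ge\bar\tau-\frac13+\frac{(3\bar\tau-1)^2}{12}=\frac{(3\bar\tau-1)(1+\bar\tau)}4 .$$
The bound passes to the closure, using Theorem 1 at the endpoint $t=1/3$.

For sharpness, give probability $\lambda$ to $S_0$ and probability $(1-\lambda)/K$ to each $S_{k/K}$. As $K\to\infty$, the global copula tends to $\lambda\min(u,v)+(1-\lambda)uv$. Thus $(\bar\tau,\tau)$ tends to $((1+2\lambda)/3,\ \lambda(\lambda+2)/3)$. These points cover the parabola.

Next, we prove (ii). Put $F=\bar A+\bar B-1$. Expanding the square and using (2) gives $d=\iint F^2+\Gamma_1+\Gamma_2$. Consequently,
$$\frac32\left(\frac{1+2\bar\tau}3-\tau\right)=3d-2\bar d=\iint F^2+\int s_1+\int s_2 .\tag{8}$$
The resulting inequality $3d\ge2\bar d$ is related to a bound of Brightwell and Patel (2010) on linear extensions of partial orders, which we do not use.

Let $g_z(v)=\bar H(v+z,v)$. This function vanishes outside $(0,1)$ and, for almost every $z$, has derivative $-F(v+z,v)$. Hence
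$$\left(\int g_z\right)^2=\left(\int_0^1\big(v-\tfrac12\big)F(v+z,v)\,dv\right)^2\le\frac1{12}\int F(v+z,v)^2dv .$$
For $z>0$, we have $\int(g_z+g_{-z})=\mathbb E(|U-V|-z)_+\ge(\delta-z)_+$. Therefore
$$\iint F^2\ge6\int_0^\delta(\delta-z)^2dz=2\delta^3\ge\bar d^{\,3}/4 .$$
By (8), this proves the first inequality in (ii).

For the second, it suffices to find a point of $\Omega$ with $3d-2\bar d\le\frac35\bar d^{\,3}$ for each $\bar d\in(0,2/3]$. Suppose that $T-T'$ in Lemma 3 has a Lipschitz density $f$. Integration by parts gives
$$\bar d=2\int_0^1(1-t)f(t)\,dt,\qquad3d-2\bar d=-2\int_0^1t(1-t)^2f'(t)\,dt .$$

Let $T$ have density $\lambda\phi(\lambda t)$, where $\phi(t)=(1+\cos t)/(2\pi)$ on $[-\pi,\pi]$. We have $\int\phi^2=3/(4\pi)$ and $\int\phi'^2=1/(4\pi)$. Put $b=3\lambda/(4\pi)$ and $N=16\pi^2/27<6$. Then $f$ is even and twice continuously differentiable, with $f(0)=b$ and $|f''|\le-f''(0)=Nb^3$. For $b\le1/2$, it follows that
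$$\bar d\ge b-\frac{Nb^3}{12}\ge\frac{7b}8,\qquad3d-2\bar d\le\frac{Nb^3}{15}\le\frac35\bar d^{\,3}.$$
By continuity, this covers $0<\bar d\le7/16$. For later use, the same formulas give
$$(3d-2\bar d)/\bar d^{\,3}\to N/15\qquad(b\to0).\tag{9}$$

Finally, let $T$ be uniform on $[0,1/b]$ with $1/2\le b\le1$. Then $\bar d=b(1-b/3)$ covers $[5/12,2/3]$, and $3d-2\bar d=b^2/6$. This is at most $\frac35\bar d^{\,3}$, because $b(1-b/3)^3\ge125/432$ on that interval. □

### Proof of Theorem 3

Consider a sequence of distributions satisfying (C1)–(C3), indexed by $n$, such that $0<\varepsilon=\bar d\to0$ and $3d-2\bar d\le c\varepsilon^3$ for a constant $c$. We show that $c\ge N/15$. Together with (8) and (9), this gives the coefficient $\frac23\cdot\frac18\cdot\frac N{15}=4\pi^2/1215$.

*Step 1: The limiting profile.* Put $h_n(x,z)=\bar H(x+\varepsilon z,x)/\varepsilon$. This function vanishes for $x\notin(0,1)$, is 1-Lipschitz in $z$, and decreases away from $z=0$. By (8),
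$$\iint(\partial_xh_n)^2\,dx\,dz=\varepsilon^{-3}\iint F^2\le c .$$
It follows that
$$|z|\,h_n(x,z)^2\le\int h_n(x,z')^2dz'\le c .\tag{10}$$
Averaging over $[z,z+\gamma]$ also gives $|h_n(x,z)-h_n(x',z)|\le\gamma+\sqrt{c|x-x'|/\gamma}$ for every $\gamma>0$. A subsequence therefore converges uniformly to a continuous function $h$. Weak lower semicontinuity and $\bar d\le2\delta$ give
$$\iint(\partial_xh)^2\le c,\qquad4\int_0^1h(x,0)\,dx\ge1 .\tag{11}$$

In Steps 2 and 3, we prove that for every $x$ there is an $\ell=\ell(x)\ge0$ such that
$$h(x,z)=\frac{(\ell-|z|)_+^2}{4\ell},\tag{12}$$
where the right side means zero if $\ell=0$.

*Step 2: The local limit.* Fix $x$. Define the random function $H_n(u,v)=H(x+\varepsilon u,x+\varepsilon v)/\varepsilon$, and give the subscript $n$ to the objects derived from it. Its mean converges locally uniformly to $h(x,u-v)$. The Lipschitz property and (10) give
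$$\mathbb E(H_n(0,0)-z)_+\le\bar H_n(z,0)\le\sqrt{c/z}\qquad(z>0).$$
Hence the $H_n(0,0)$ are uniformly integrable, and the laws of the $H_n$ are tight for locally uniform convergence. Passing to a subsequence and using Skorokhod's representation, we may assume almost sure convergence.

In Steps 2 and 3, the symbols $H$, $C=\min(u,v)-H$, $\mu$, $A$, and $B$ now refer to the limit. We have $\mathbb EH(u,v)=h(x,u-v)$. By (10) and monotonicity, $H$ almost surely tends to zero along every horizontal and vertical line. Thus $\mu$ has Lebesgue margins. Translation invariance of the mean gives a distribution function $\Phi$ such that
$$\bar B(u,v)=1-\bar A(u,v)=\Phi(u-v).$$

We claim that $s_1=s_2=0$ almost everywhere for the limit. After rescaling, each of the three terms on the right of (8) is at most $c\varepsilon$. Hence, for continuous $\chi\ge0$ with compact support,
$$\iint\chi(v)\bar A_n(1-\bar A_n)-2\,\mathbb E\int\chi(v)(H_n-\bar H_n)\,d\mu_n\to0 .\tag{13}$$

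The measures $\chi(v)\,d\mu_n$ converge vaguely and have the same total mass as their limit, so they converge weakly. On their supports, $H_n(u,v)\le H_n(v,v)\le H_n(0,0)+O(1)$, and $\bar H_n$ is bounded. Uniform integrability now shows that the second term in (13) converges to the corresponding term for the limit.

For the first term, $\bar A_n$ is bounded and monotone in $v$. It differs by $F_n\to0$ in $L^2$ from $1-\bar B_n$, which is bounded and monotone in $u$. The Kolmogorov–Riesz criterion gives compactness in $L^1_{\mathrm{loc}}$, and so $\bar A_n\to\bar A$ in $L^1_{\mathrm{loc}}$.

Fatou's lemma in (13) yields $\int\chi s_1\le0$. Lemma 2 applies to the limit, so $s_1\ge0$ as in (7). Thus $s_1=0$ almost everywhere, and the same argument applies to $s_2$.

*Step 3: The form of the local limit.* Apply Lemma 2 (ii) in both directions. Almost surely, for $\mu$-almost every $(u,v)$, the numbers $a=C(u,v)$ and $b=u+v-a$ satisfy
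$$C(a,v)=C(u,a)=a,\qquad C(b,v)=v,\qquad C(u,b)=u,$$
$$2\Phi((a-v)-)\le\Phi((u-v)-).\tag{14}$$
Since rectangles have nonnegative mass,
$$C(a,a)\ge C(a,v)+C(u,a)-C(u,v)=a,$$
and likewise $C(b,b)\ge b$. Thus $a$ and $b$ belong to the closed set $\mathcal Z=\{t:H(t,t)=0\}$.

Call the components of $\mathbb R\setminus\mathcal Z$ *blocks*. The value $H(t,t)$ is the mass of each of the two off-diagonal quadrants at $(t,t)$. Hence $\mu$ is carried by the squares over the blocks and by the diagonal over $\mathcal Z$.

Consider a typical point in the square over a block $(\alpha,\beta)$. Monotonicity and the Lipschitz property of $C$ give $\alpha\le a\le v\le b\le\beta$. Since $a,b\in\mathcal Z$, we obtain $a=\alpha$ and $b=\beta$. Every block is therefore bounded, and its mass lies on the segment $u+v=\alpha+\beta$.

Let $L=\beta-\alpha$. Letting $v\uparrow\beta$ in (14) gives $2\Phi(-L)\le\Phi(-L)$, so $\Phi(-L)=0$. Hence
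$$L\ge\ell:=\sup\big(\{0\}\cup\{z>0:\Phi(-z)>0\}\big).$$
On the other hand, $\mu$ almost surely gives no mass to $\{u-v<-\ell\}$, so $L\le\ell$. All blocks thus have the same nonrandom length $\ell$.

If $\ell=0$, there are no blocks and $H=0$. If $\ell>0$, then $\Phi(0-)>0$, and (14) excludes mass on the diagonal over $\mathcal Z$. The line is then tiled by reversed blocks of length $\ell$. The function $v\mapsto H(v+z,v)$ has period $\ell$ and average $(\ell-|z|)_+^2/(4\ell)$ over a period. Taking expectations proves (12).

*Step 4: Optimization of the profile.* The function $\ell(x)=4h(x,0)$ is continuous and vanishes at $0$ and $1$. By (11), $\int_0^1\ell\ge1$, so $m=\max\ell>1$.

Since $h$ and $\partial_xh$ are square integrable, $\ell^3/40=\int h^2dz$ is absolutely continuous. Thus $\ell$ is locally absolutely continuous where it is positive. On that set, (12) gives
$$\partial_xh=\frac{\ell'}4\Big(1-\frac{z^2}{\ell^2}\Big)_+,\qquad\int(\partial_xh)^2dz=\frac{\ell\,\ell'^2}{15}.$$

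We finish with the classical argument of Sz.-Nagy (1941). On one component $I$ of $\{\ell>0\}$, the function $\ell$ goes from $0$ to $m$ and back to $0$. By (11) and the Cauchy–Schwarz inequality,
$$15c\,(m-1)\ge\int_I\ell\,\ell'^2\int_I(m-\ell)\ge\left(2\int_0^m\sqrt{y(m-y)}\,dy\right)^2=\frac{\pi^2m^4}{16}.$$
Since $m^4/(m-1)\ge256/27$, we conclude that $15c\ge16\pi^2/27=N$. □

### Proof of Theorem 4

Put $\Delta=\tau_1-\tau_2$ and $E=\tau_1+\tau_2-2q_{1,2}$. We show that the range of $(\Delta,E)$ is the hexagon
$$|E|\le1,\qquad|\Delta|+|E|\le2 .\tag{15}$$
For two classes, $\kappa=\pi_1\pi_2$, so (1) and Theorem 1 give $|E|\le1$. By (2),
$$|E+\Delta|=8\left|\int(C_1-C_2)\,dC_1\right|\le8\int_0^1\min(u,1-u)\,du=2 .$$
Exchanging the copulas gives $|E-\Delta|\le2$.

The pairs $(S_a,S_{a+1/2})$ with $0\le a\le1/2$ have $E=1$ and $\Delta=1-4a$, so they cover the top edge. Next, take $C_1=S_0$, and let $C_2$ run through the mixtures of $S_{1/2}$ and the countermonotone copula. Then $q_{1,2}=0$, and $\tau_2$ moves continuously from $0$ to $-1$. This covers the edge from $(1,1)$ to $(2,0)$. Exchanging the copulas and reflecting one coordinate give the other edges.

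To reach the interior, shrink both copulas into $[0,s]^2$ and put the remaining mass on the diagonal. This multiplies each $1-q_{k,m}$, and hence $(\Delta,E)$, by $s^2$. Thus all of (15) is attained.

Finally, (1) gives
$$\frac{w^*}{\pi_1\pi_2}=|\Delta+\pi_1E|+|\Delta-\pi_2E|=\max\{|E|,\ |2\Delta+(\pi_1-\pi_2)E|\}.$$
For $|\Delta|=D$, the possible values are those of $\max\{|y|,|2D-\eta y|\}$ with $|y|\le R$. This continuous function is largest at $y=-R$ and smallest at $y=\min\{R,\,2D/(1+\eta)\}$. Its values at these points are the stated bounds. □
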